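# ON THE DIAGONALS OF η-BIMONOTONE MAPPINGS IN VARIATIONAL-LIKE INEQUALITIES WITH LINEAR KERNELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which operators have the form $\Phi(u)=S(u,u)$, where $S$ is $\eta$-monotone in its first argument, monotone in its second, and uniformly continuous on bounded sets. Let $\eta(u,v)=L(u-v)$, with $L$ a bounded coercive linear operator on a real Hilbert space, and let $\phi_-$ be the least value of $|\arg\lambda|$ on the spectrum of $L$. On a closed convex set with nonempty interior, every $\alpha$-Hölder mapping ($0<\alpha\le1$) has this form if and only if
$$\alpha>\frac{1-\sin(\phi_-/2)}{1+\sin(\phi_-/2)}.$$
In finite dimensions, when $L$ has a nonreal eigenvalue, the same expression at the largest spectral angle is the critical order of local $L^1$-smoothness of such operators.

*Mathematics subject classification (2020):* 47H05, 47J20, 49J40, 30C62.

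*Key words and phrases:* Variational-like inequality, $\eta$-monotone mapping, diagonal, Hölder exponent.

## 1. Introduction

In a variational-like inequality the direction $v-u$ is replaced by a kernel $\eta(v,u)$, and the operator is often given by a mapping of two arguments, see [4], [9]. Liu, Sun, Shim and Kang [9] imposed an unusual pair of conditions on such a mapping $S$. Up to sign, it is strongly monotone with respect to $\eta$ in one argument and strongly monotone in the ordinary sense in the other. They combined these conditions with a Lipschitz bound in the second argument and with inequalities between the constants. Since only the diagonal $S(u,u)$ enters the problem, it is natural to ask what the two monotonicity conditions alone say about the diagonal. For $\eta(u,v)=u-v$ they say that it is strongly monotone. For other kernels the question does not seem to have been studied.

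The closest results concern monotonicity with respect to a coordinate order. Yang, Mickelin and Ozay [13], Yang and Ozay [14] and Abate, Dutreix and Coogan [1] represented very general mappings as diagonals of functions that increase in one argument and decrease in the other. Their constructions use Jordan decompositions or extrema over order intervals, which are not available here. Le, Mazgouri and Théra [8] constructed kernels that make a given operator monotone, whereas our kernel is fixed. On the side of regularity, monotone mappings on $\mathbb R^n$ have locally bounded variation, see Alberti and Ambrosio [2].

In this paper we treat the kernels $\eta(u,v)=L(u-v)$. These are all the kernels that the hypotheses of [9], imposed for every right-hand side, allow on the whole space. We work on closed convex sets with nonempty interior and require $S$ to be uniformly continuous on bounded sets. Theorems 3.1 and 4.1 determine exactly, endpoint included, the exponents $\alpha$ for which every $\alpha$-Hölder mapping is a diagonal. For instance, after an arbitrarily small rotation of the kernel $u-v$ in the plane, every Lipschitz mapping is a diagonal, yet for no kernel of our class is every $(3-2\sqrt2)$-Hölder mapping one. Theorem 4.2 is a fractional counterpart of the regularity theorem in [2]. In $\mathbb R^n$, when $L$ has a nonreal eigenvalue, it also shows that diagonals are more general than sums of an $\eta$-monotone and a monotone mapping.

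The exponent has a classical origin. If $L$ is a rotation of the plane and $S(x,y)=W(x-y)$, then $W$ is a rotation of a $\delta$-monotone mapping in the sense of Kovalev [7]. Our exponent is then Morrey's Hölder exponent [10] for the corresponding quasiconformal distortion, and the radial stretching is extremal. What is new is that this exponent governs arbitrary mappings of two arguments and arbitrary coercive $L$, and that the endpoint fails.

## 2. Preliminaries

Throughout, $H\ne\{0\}$ is a real Hilbert space and $K\subset H$ is a closed convex set with nonempty interior. The problem of [9] is to find $u\in K$ with
$$\langle N(Au,Cu)-M(Eu,Fu)+g,\eta(v,u)\rangle+a(u,v-u)\ge b(u,u)-b(u,v),\quad\forall v\in K.$$
We isolate the term that carries both kinds of monotonicity. Dropping $N,a,b$ and putting $S(x,y)=-M(Ex,Fy)$ gives
$$\langle S(u,u)+g,\eta(v,u)\rangle\ge0,\quad\forall v\in K.\tag{2.1}$$
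Every $S:K\times K\to H$ arises in this way: let $E,F$ be the inclusion and $M(x,y)=-S(P_Kx,P_Ky)$, where $P_K$ is the metric projection. From now on $C$ and $c$ denote positive constants.

We assume that $L$ is linear, $\omega>0$, and
$$\eta(u,v)=L(u-v),\qquad\|L\|\le\delta,\qquad\langle Lh,h\rangle\ge\omega\|h\|^2,\quad\forall h\in H.\tag{2.2}$$
The spectrum $\sigma(L)$ of the complexification lies in $\{\operatorname{Re}\lambda\ge\omega,\ |\lambda|\le\delta\}$. Put
$$\phi_-=\min_{\lambda\in\sigma(L)}|\arg\lambda|,\qquad\phi_+=\max_{\lambda\in\sigma(L)}|\arg\lambda|,\qquad\gamma(\phi)=\frac{1-\sin(\phi/2)}{1+\sin(\phi/2)}.$$
Thus $0\le\phi_-\le\phi_+<\pi/2$, the function $\gamma$ decreases, and $\gamma(0)=1$.

**DEFINITION 2.1.** (1) A mapping $S:K\times K\to H$ is *$\eta$-bimonotone with constants* $\varrho,\tau\ge0$ if, for all $u,v,w\in K$,
$$\langle S(u,w)-S(v,w),\eta(u,v)\rangle\ge\varrho\|u-v\|^2,\tag{2.3}$$
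$$\langle S(w,u)-S(w,v),u-v\rangle\ge\tau\|u-v\|^2.\tag{2.4}$$
If no constants are named, they are zero.

(2) A mapping $\Phi:K\to H$ is *$\eta$-representable* if $\Phi(u)=S(u,u)$ for some $\eta$-bimonotone $S$ that is uniformly continuous on bounded sets.

(3) For $0<\alpha\le1$, $\Phi$ is *$\alpha$-Hölder* if $\|\Phi(u)-\Phi(v)\|\le C\|u-v\|^\alpha$ for all $u,v\in K$.

For $\varrho,\tau>0$, (2.3) and (2.4) are the $\eta$-relaxed Lipschitz and relaxed Lipschitz conditions placed on $M$ in [9, Theorem 3.1].

**Special Cases**

(A) If $L=I$, every $\eta$-representable mapping is monotone.

(B) If $S(x,y)=S_1(x)+S_2(y)$, then $L^*S_1$ and $S_2$ are monotone. In $\mathbb R^n$ the diagonal then has locally bounded variation in the interior of $K$, by [2].

(C) If $H=\mathbb C$ and $L$ is multiplication by $\delta e^{i\phi}$, $0<\phi<\pi/2$, then $\phi_-=\phi_+=\phi$.

The first lemma explains assumption (2.2).

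**LEMMA 2.1.** *Let $\eta:H\times H\to H$ satisfy $\eta(u,v)=-\eta(v,u)$, $\|\eta(u,v)\|\le\delta\|u-v\|$ and $\langle u-v,\eta(u,v)\rangle\ge\omega\|u-v\|^2$. If $u\mapsto\langle g,\eta(v,u)\rangle$ is concave for all $g,v\in H$, then (2.2) holds.*

*Proof.* Using $\pm g$ and skew-symmetry, we see that $\eta$ is affine in each argument. Hence $Lu=\eta(u,0)$ is linear, and $Q(u,v)=\eta(u,v)-L(u-v)$ is bilinear and alternating. Since $\eta(u+h,u)=Lh+Q(h,u)$ is bounded in $u$, we get $Q=0$. ∎

**LEMMA 2.2.** *Let $0<\alpha\le1$. For $z\ne z'$ in a Hilbert space put $h=z-z'$, $\Sigma=\|z\|+\|z'\|$, and let $Jz=\|z\|^{\alpha-1}z$, $J0=0$. Then*
$$\Sigma^{\alpha-1}\le\int_0^1\|z'+th\|^{\alpha-1}dt\le C\Sigma^{\alpha-1},\qquad\|Jz-Jz'\|\le C\|h\|\Sigma^{\alpha-1}.\tag{2.5}$$
*Suppose the space is complex, with inner product $(\cdot,\cdot)$ linear in the first argument. If $0<\beta<\pi/4$ and $\alpha>\gamma(2\beta)$, then*
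$$\operatorname{Re}\big[ie^{-i\theta}(Jz-Jz',h)\big]\ge c\|h\|^2\Sigma^{\alpha-1},\quad\forall\theta\in[\beta,\pi-\beta].\tag{2.6}$$

*Proof.* The lower bound for the integral is clear. If $\|h\|\le\Sigma/4$, all points of the segment have norm at least $\Sigma/4$. Otherwise $\|z'+th\|\ge|t-t_0|\Sigma/4$, where $t_0$ gives the point of the segment nearest to $0$. Either case gives the upper bound.

For $z\ne0$ and $\nu=z/\|z\|$ we have
$$DJ(z)h=\|z\|^{\alpha-1}\big(h-(1-\alpha)\operatorname{Re}(h,\nu)\,\nu\big).$$
Its norm is at most $\|z\|^{\alpha-1}\|h\|$, which completes (2.5). With $\zeta=(h,\nu)$,
$$(DJ(z)h,h)=\|z\|^{\alpha-1}\Big(\|h\|^2-\tfrac{1-\alpha}2|\zeta|^2-\tfrac{1-\alpha}2\bar\zeta^{\,2}\Big).$$
Therefore
$$\operatorname{Re}\big[ie^{-i\theta}(DJ(z)h,h)\big]\ge\Big(\tfrac{1+\alpha}2\sin\beta-\tfrac{1-\alpha}2\Big)\|z\|^{\alpha-1}\|h\|^2.$$
The coefficient is positive because $\alpha>\gamma(2\beta)$. Integration along the segment gives (2.6). ∎

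For $0<\alpha<1$ the Weierstrass function $w_\alpha(t)=\sum_{j\ge0}2^{-j\alpha}\cos(2^jt)$ is bounded and $\alpha$-Hölder.

**LEMMA 2.3.** *Let $f\in C_c^\infty(\mathbb R^n)$, and let $\ell$ be real, smooth and without critical points near the support of $f$. Then, as $k\to\infty$,*
$$\int f\,w_\alpha(\ell)\,e^{-i2^k\ell}\,du=2^{-k\alpha-1}\int f\,du+O(2^{-k}).$$

*Proof.* Expand the cosines into exponentials. One term has frequency zero. All others have frequencies $\pm2^j-2^k$ of modulus at least $2^{k-1}$, and one integration by parts bounds each of them by $C2^{-j\alpha}2^{-k}$. ∎

We also use two classical theorems. A Lipschitz mapping from a subset of $H$ into $H$ extends to $H$ with the same constant (Kirszbraun [6]). A continuous, monotone, coercive mapping from a reflexive Banach space to its dual is onto (Browder–Minty, see [3]).

## 3. Existence Theorems

We first construct an $\eta$-bimonotone mapping $W(x-y)$ with zero diagonal whose monotonicity, for $\alpha<1$, becomes infinitely strong near the diagonal. To handle a general $L$ we realize it as a quotient of a multiplication operator on a Bergman space, a standard device of operator theory [5].

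**LEMMA 3.1.** *Let $\gamma(\phi_-)<\alpha\le1$. There is an $\alpha$-Hölder mapping $W_\alpha:H\to H$ with $W_\alpha(0)=0$ such that, for $z\ne z'$, both*
$$\langle W_\alpha(z)-W_\alpha(z'),L(z-z')\rangle\quad\text{and}\quad-\langle W_\alpha(z)-W_\alpha(z'),z-z'\rangle\tag{3.1}$$
*are at least $c\|z-z'\|^2(\|z\|+\|z'\|)^{\alpha-1}$. The mapping $W_1$ is linear.*

*Proof.* The assumption implies $\phi_->0$. Choose $\beta>0$ with $2\beta<\phi_-$ and $\gamma(2\beta)<\alpha$. The domain
$$\Omega=\{\lambda\in\mathbb C:\ \omega/2<|\lambda|<2\delta,\ 2\beta<\arg\lambda<\pi/2\}$$
contains the part of $\sigma(L)$ in the upper half-plane. Let $\Gamma\subset\Omega$ be a positively oriented simple contour surrounding that part.

Put $p=1+\alpha$. Let $X$ be the space of holomorphic functions in $L^p(\Omega;H_{\mathbb C})$, regarded as a real reflexive Banach space. Define
$$Q:X\to H,\qquad Qf=\operatorname{Re}\frac1{2\pi i}\int_\Gamma(\lambda-L)^{-1}f(\lambda)\,d\lambda.$$
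The mean value inequality shows that $Q$ is bounded, and Cauchy's theorem gives
$$Q(\lambda f)=LQf.\tag{3.2}$$
For $z\in H$ let $Rz$ be the constant function $2z$. The Riesz projections of the upper and lower parts of $\sigma(L)$ are conjugate and add up to the identity, so $QRz=z$.

For $f,k\in X$ put
$$B(f,k)=\operatorname{Re}\int_\Omega ie^{i\beta}\big(Jf(\lambda),k(\lambda)\big)\,dA(\lambda).$$
Then $B(f,f)=-\sin\beta\,\|f\|_p^p$ and $|B(f,k)|\le\|f\|_p^{p-1}\|k\|_p$. For $f,f'\in X$ write
$$d=f-f',\qquad\mathcal E=\int_\Omega\|d\|^2(\|f\|+\|f'\|)^{\alpha-1}dA,$$
with the integrand taken to be zero where $d=0$. Applying (2.6) with $\theta=\arg\lambda-\beta$ and with $\theta=\pi-\beta$, we get
$$B(f,\lambda d)-B(f',\lambda d)\ge c\mathcal E,\qquad-B(f,d)+B(f',d)\ge c\mathcal E.\tag{3.3}$$

Fix $z\in H$. The mapping $k\mapsto-B(Rz+k,\cdot)$ from $\ker Q$ to its dual is continuous by (2.5), strictly monotone by (3.3), and coercive. So there is a unique $f_z\in X$ with $Qf_z=z$ and $B(f_z,\cdot)=0$ on $\ker Q$. Since $Q$ has the bounded right inverse $R$, there is a unique $W_\alpha(z)\in H$ with
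$$B(f_z,k)=\langle W_\alpha(z),Qk\rangle,\quad\forall k\in X.$$
From $B(f_z,f_z)=B(f_z,Rz)$ we obtain $\|f_z\|_p\le C\|z\|$. In particular $W_\alpha(0)=0$. For $\alpha=1$ the construction is linear.

Now take $f=f_z$ and $f'=f_{z'}$. By (3.2), the quantities in (3.1) are the left sides in (3.3). Hölder's inequality gives
$$\|z-z'\|^2\le C\|d\|_p^2\le C\mathcal E\,(\|f\|_p+\|f'\|_p)^{1-\alpha}\le C\mathcal E\,(\|z\|+\|z'\|)^{1-\alpha},$$
which proves the lower bounds.

Finally let $p'=p/\alpha\ge2$. By (2.5) and the pointwise bound $\|d\|\le\|f\|+\|f'\|$, we have $\|Jf-Jf'\|_{p'}^{p'}\le C\mathcal E$. Hence
$$\|W_\alpha(z)-W_\alpha(z')\|^{p'}\le C\mathcal E\le C\|W_\alpha(z)-W_\alpha(z')\|\,\|z-z'\|.$$
As $p'-1=1/\alpha$, the mapping $W_\alpha$ is $\alpha$-Hölder. ∎

**THEOREM 3.1.** *Let $\gamma(\phi_-)<\alpha\le1$, let $\Phi:K\to H$ be $\alpha$-Hölder, and let $\varrho,\tau\ge0$ be arbitrary. Then $\Phi$ is the diagonal of a mapping $S$ that is $\eta$-bimonotone with constants $\varrho,\tau$ and $\alpha$-Hölder on bounded sets. If $\alpha=1$, one can take $S(x,y)=\Phi(x)+T(x-y)$ with $T$ bounded and linear.*

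*Proof.* For $\alpha=1$, take $T=\Lambda W_1$ with $\Lambda$ large.

Let $\alpha<1$. We extend $\Phi$ away from the diagonal in the manner of Whitney [12]. For $k\in\mathbb Z$ choose a maximal $2^k$-separated subset of $K$. On it $\Phi$ is Lipschitz with constant $C2^{k(\alpha-1)}$. Let $\Psi_k$ be a Kirszbraun extension of this restriction. By maximality, $\|\Psi_k-\Phi\|\le C2^{k\alpha}$ on $K$.

Define $\Psi$ on $K\times[0,\infty)$ by $\Psi(x,0)=\Phi(x)$, $\Psi(x,2^k)=\Psi_k(x)$, and affine interpolation on each interval $[2^k,2^{k+1}]$. Then $\|\Psi(x,r)-\Phi(x)\|\le Cr^\alpha$. Near any point $(x,r)$ with $r>0$, $\Psi$ is Lipschitz with constant $Cr^{\alpha-1}$.

Consequently $U(x,y)=\Psi(x,\|x-y\|)$ is continuous and has diagonal $\Phi$. Off the diagonal its local Lipschitz constant is at most $C\|x-y\|^{\alpha-1}$. For $u\neq v$, integration along the segment from $v$ to $u$ and (2.5) give
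$$\|U(u,w)-U(v,w)\|+\|U(w,u)-U(w,v)\|\le C\|u-v\|\big(\|u-w\|+\|v-w\|\big)^{\alpha-1}.\tag{3.4}$$
In particular $U$ is $\alpha$-Hölder.

Apply Lemma 3.1 to $(z,z')=(u-w,v-w)$ for (2.3), and to $(z,z')=(w-u,w-v)$ for (2.4). Together with (3.4), it shows that $U(x,y)+\Lambda W_\alpha(x-y)$ is $\eta$-bimonotone for large $\Lambda$. Therefore
$$S(x,y)=U(x,y)+\Lambda W_\alpha(x-y)+\Lambda'W_1(x-y)$$
has the required properties for large $\Lambda'$. ∎

**COROLLARY 3.1.** *Let $\gamma(\phi_-)<\alpha\le1$ and $\varrho,\tau\ge0$. For every $\alpha$-Hölder $G:K\to H$, the variational inequality*
$$\langle Gu,v-u\rangle\ge0,\quad\forall v\in K,$$
*is an instance of (2.1) with $g=0$ and with $S$ $\eta$-bimonotone with constants $\varrho,\tau$. Every nonempty closed set $Z\subset K$ is the solution set of such an instance with $S$ Lipschitz.*

*Proof.* Apply Theorem 3.1 to $\Phi=(L^*)^{-1}G$. For the last assertion, fix $z_0\in Z$, let $P$ be the projection onto the closed unit ball, and use the Lipschitz mapping
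$$Gu=\min\{1,\operatorname{dist}(u,Z)\}\,P(u-z_0).$$
Points of $Z$ are solutions, and the choice $v=z_0$ excludes all other points. ∎

## 4. Nonexistence and Regularity Theorems

In the three lemmas of this section $H=\mathbb R^n$, $|\cdot|$ is the norm, and $B_r$ is the open ball of radius $r$ about $0$. Let $\mathcal S(L)$ be the set of smooth $\eta$-bimonotone mappings on $B_{10}\times B_{10}$ with $|S|\le1$. Mollification preserves (2.3) and (2.4). Hence every continuous $\eta$-bimonotone mapping on $\overline B_{11}\times\overline B_{11}$ bounded by $1$ is a uniform limit, on $B_{10}\times B_{10}$, of members of $\mathcal S(L)$. The constants below do not depend on $S\in\mathcal S(L)$.

For $S\in\mathcal S(L)$ the symmetric parts of $L^*D_xS$ and $D_yS$ are positive semidefinite, so
$$m=\operatorname{tr}(L^*D_xS)+\operatorname{tr}(D_yS)\ge0.$$
Fix $\chi\in C_c^\infty(B_4)$ with $\chi\ge0$ and $\chi=1$ on $B_3$, and put
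$$V(z)=\int\chi(u)S(u+z,u)\,du,\qquad|z|<6.$$
Integration by parts in $u$ gives
$$DV(z)=\int\chi(u)D_xS(u+z,u)\,du=-\int\chi(u)D_yS(u+z,u)\,du+O(1).\tag{4.1}$$
Our arguments rest on estimates of the form
$$\int_{|z-z_0|<r}\int\chi(u)\,m(u+z,u)\,du\,dz\le Cr^{n-1+\alpha},\qquad|z_0|\le2,\quad0<r\le2.\tag{4.2}$$
We also fix a radial $\xi\in C_c^\infty(B_1)$ with $\xi\ge0$ and integral $1$, and write $\xi_r=r^{-n}\xi(\cdot/r)$.

**LEMMA 4.1.** *If $S\in\mathcal S(L)$ satisfies (4.2) with $0<\alpha<1$, then*
$$\int_{B_1}|S(u+h,u+k)-S(u,u)|\,du\le C(|h|+|k|)^\alpha,\qquad|h|,|k|\le1.$$

*Proof.* The function $\xi_{1/2}-\xi$ is radial with integral zero, so it equals $\Delta\kappa$ for some $\kappa\in C_c^\infty(B_1)$. For $r\le1$ put $\kappa_r=r^{-n}\kappa(\cdot/r)$ and $S_r=S*(\xi_r\otimes\xi_r)$. Then
$$R_r:=S_{r/2}-S_r=r^2\big[(\kappa_r\otimes\xi_{r/2})*\Delta_xS+(\xi_r\otimes\kappa_r)*\Delta_yS\big].$$

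For a vector field $G$ with symmetric gradient $\varepsilon(G)$, we have the identity familiar from Korn's inequality,
$$\Delta G=2\operatorname{div}\varepsilon(G)-\nabla\operatorname{tr}\varepsilon(G).$$
Apply it to $L^*S(\cdot,y)$ and to $S(x,\cdot)$. Their symmetric gradients are positive semidefinite, hence bounded in norm by $m$. Moving the remaining derivatives onto the convolution kernels, we find
$$|\nabla^jR_r(x,y)|\le Cr^{1-j-2n}\int_{(x+B_r)\times(y+B_r)}m,\qquad j=0,1.$$
By Fubini's theorem and (4.2), with centre $h-k$ and radius $2r$,
$$\int_{B_1}|\nabla^jR_r(u+h,u+k)|\,du\le Cr^{\alpha-j}.$$

Let $t=|h|+|k|$. Since $S=S_1+\sum_rR_r$, where $r$ runs through $1,\frac12,\frac14,\dots$, the integral in the statement is at most
$$Ct+C\sum_r\min\{r^\alpha,tr^{\alpha-1}\}\le Ct^\alpha.\qquad∎$$

In the plane we write $T_x,T_{\bar x}$, and so on, for Wirtinger derivatives.

**LEMMA 4.2.** *Let $H=\mathbb C$, $L=e^{i\phi}$ with $0<\phi<\pi/2$, and $\gamma=\gamma(\phi)$.*

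(a) *Every $S\in\mathcal S(L)$ satisfies (4.2) with $\alpha=\gamma$.*

(b) *Let $\Phi$ be the diagonal of a continuous $\eta$-bimonotone mapping on $\overline B_{11}\times\overline B_{11}$. If $\psi_k\in C_c^\infty(B_1)$ satisfy $|\psi_k|\le C$ and $|\nabla\psi_k|\le C2^k$, then*
$$\lim_{k\to\infty}2^{k(\gamma-1)}\int\Phi\,\partial_{\bar u}\psi_k\,du=0.$$

*Proof.* (a) Replacing $S$ by $S(x+z_0,y)$, we may take $z_0=0$, since only values with $|x|<6$ and $|y|<4$ are used. Put $\beta=\phi/2$, $T=e^{-i\beta}S$, $\nu=(x-y)/|x-y|$ and
$$m_1=\operatorname{Re}(e^{-i\beta}T_x),\quad m_2=\operatorname{Re}(e^{i\beta}T_y),\quad p=\bar\nu^2T_{\bar x},\quad q=\bar\nu^2T_{\bar y}.$$
Conditions (2.3) and (2.4) say that $|p|\le m_1$ and $|q|\le m_2$. Also $m=2(m_1+m_2)$. Hence
$$s:=(m_1+\operatorname{Im}p)+(m_2-\operatorname{Im}q)\ge0.$$
Moreover $(\operatorname{Re}p)^2\le2m_1(m_1+\operatorname{Im}p)$ and $(\operatorname{Re}q)^2\le2m_2(m_2-\operatorname{Im}q)$, so
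$$|\operatorname{Re}(p+q)|\le\sqrt{ms}.\tag{4.3}$$

For a function $G(x,y)$ write
$$[G](r)=\frac1{2\pi}\int_0^{2\pi}\!\!\int\chi(u)\,G(u+re^{i\vartheta},u)\,du\,d\vartheta.$$
Let $\tilde V=e^{-i\beta}V$, and let $f(r)$ be the mean of $\operatorname{Im}(\bar\nu\tilde V(r\nu))$ over $|\nu|=1$. Differentiation in $r$ shows that $f'(r)$ is the mean of $\operatorname{Im}(\tilde V_z+\bar\nu^2\tilde V_{\bar z})$. Integration by parts in the angle shows that $f(r)/r$ is the mean of $\operatorname{Im}(\tilde V_z-\bar\nu^2\tilde V_{\bar z})$. By (4.1), therefore,
$$[m_1+m_2]=\sin\beta\,\Big(f'+\frac fr\Big)+O(1),\qquad[\operatorname{Im}(p-q)]=f'-\frac fr+O(1).\tag{4.4}$$
Adding these relations gives the monotonicity formula
$$[s]=(1+\sin\beta)\,r^\gamma\big(r^{-\gamma}f\big)'+O(1).\tag{4.5}$$

The first relation in (4.4) gives $(rf)'\ge-Cr$, so $f(r)\ge-Cr$. Divide (4.5) by $r^\gamma$ and integrate up to $2$:
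$$\int_r^2t^{-\gamma}[s](t)\,dt+(1+\sin\beta)\,r^{-\gamma}f(r)\le C.$$
Thus $f(r)\le Cr^\gamma$. Using (4.4) again, and letting $r\to0$ in the last display, we obtain
$$\int_0^rt\,[m](t)\,dt\le Cr^{1+\gamma},\qquad\int_0^2t^{-\gamma}[s](t)\,dt\le C.\tag{4.6}$$
The first inequality is (a).

(b) Suppose first that $\Phi$ is the diagonal of some $S\in\mathcal S(L)$. For $z=r\nu$ with $0<r\le1$, put $T^z(u)=T(u+z,u)$. Then $\partial_{\bar u}T^z=\nu^2(p+q)$, and hence
$$\partial_{\bar u}T^z+\nu^4\,\partial_u\overline{T^z}=2\nu^2\operatorname{Re}(p+q).$$
Multiply by $\psi_k$ and integrate by parts. By (a) and Lemma 4.1, replacing $T^z$ by $T^0=e^{-i\beta}\Phi$ then costs at most $C2^kr^\gamma$. After this replacement, averaging over $\nu$ removes the term containing $\nu^4$. By (4.3),
$$\Big|\int\Phi\,\partial_{\bar u}\psi_k\,du\Big|\le C2^kr^\gamma+C\big[\sqrt{ms}\,\big](r).$$

Now average over $r\in[t,2t]$, where $t=2^{-k-l}$ and $l\ge1$. Put
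$$\epsilon_k=\int_t^{2t}r^{-\gamma}[s](r)\,dr,\qquad A_k=2^{k(\gamma-1)}\Big|\int\Phi\,\partial_{\bar u}\psi_k\,du\Big|.$$
The means of $[m]$ and $[s]$ over $[t,2t]$ are at most $Ct^{\gamma-1}$ and $Ct^{\gamma-1}\epsilon_k$, the former by (4.6). The Cauchy–Schwarz inequality yields
$$A_k\le C2^{-l\gamma}+C2^{l}\sqrt{\epsilon_k}.$$
By (4.6), $\sum_k\epsilon_k\le C$. Therefore
$$\sum_{k\ge0}\big(A_k-C2^{-l\gamma}\big)_+^2\le C4^l,$$
with constants independent of $l$ and $S$.

By Fatou's lemma this inequality passes to uniform limits. After normalization it thus holds for the given $\Phi$. It implies $\limsup_kA_k\le C2^{-l\gamma}$ for every $l$, which proves (b). ∎

We return to an arbitrary Hilbert space for the main result.

**THEOREM 4.1.** *Let $\eta$ satisfy (2.2), let $K\subset H$ be closed and convex with nonempty interior, and let $0<\alpha\le1$. Then every $\alpha$-Hölder mapping $\Phi:K\to H$ is $\eta$-representable if and only if $\alpha>\gamma(\phi_-)$.*

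*Proof.* Sufficiency is Theorem 3.1. For necessity put $\gamma=\gamma(\phi_-)$. It suffices to find a bounded $\gamma$-Hölder mapping that is not $\eta$-representable, because such a mapping is $\alpha$-Hölder for all $\alpha\le\gamma$.

After a translation, $K$ contains the closed ball of radius $11t\le1$ about $0$, for some $t>0$. Let $P$ be the projection onto the closed unit ball. Among the points of $\sigma(L)$ with argument $\phi_-$, let $\lambda$ have least modulus. It is a boundary point of the spectrum, hence an approximate eigenvalue. Choose $v_j\in H_{\mathbb C}$ with $\|v_j\|=t$ and $Lv_j-\lambda v_j\to0$.

*Case 1: $\phi_-=0$.* Here $\gamma=1$, $\lambda>0$, and we may take $v_j\in H$. Suppose that $S$ represents $-P$. By (2.4) and (2.3),
$$-t^2=\langle S(v_j,v_j)-S(0,0),v_j\rangle\ge\langle S(v_j,v_j)-S(0,v_j),\,v_j-\lambda^{-1}Lv_j\rangle.$$
The right side tends to $0$, since $S$ is bounded on bounded sets. This is a contradiction.

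*Case 2: $\phi_->0$.* Suppose that $S$ represents
$$\Phi(u)=w_\gamma(\|u\|)\,Pu.$$
Define real-linear maps $\iota_j:\mathbb C\to H$ by $\iota_j\zeta=\operatorname{Re}(\zeta v_j)$. Then $\|\iota_j\|\le t$ and $L\iota_j\zeta-\iota_j(\lambda\zeta)\to0$. Along a subsequence, $\iota_j^*\iota_j$ converges to a positive semidefinite real-linear map $G$ of $\mathbb C$.

In fact $G$ is positive definite. Otherwise $\iota_j\zeta\to0$ for some $\zeta\ne0$, and then also $\iota_j(\lambda\zeta)\to0$. Since $\zeta$ and $\lambda\zeta$ span $\mathbb C$ over $\mathbb R$, this contradicts $\|\iota_j(1)\|^2+\|\iota_j(i)\|^2=t^2$.

The mappings $\iota_j^*S(\iota_jx,\iota_jy)$ are uniformly bounded and equicontinuous on $\overline B_{11}\times\overline B_{11}\subset\mathbb C^2$. A subsequence converges uniformly. The limit is bimonotone for the kernel $e^{i\phi_-}(u-v)$, and its diagonal is
$$\Phi_0(u)=w_\gamma(\ell(u))\,Gu,\qquad\ell(u)=\langle Gu,u\rangle^{1/2}.$$

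Take $\psi\in C_c^\infty(B_1\setminus\{0\})$ and $\psi_k=\psi e^{-i2^k\ell}$. By Lemma 2.3,
$$2^{k(\gamma-1)}\int\Phi_0\,\partial_{\bar u}\psi_k\,du\longrightarrow-\frac i2\int\psi\,\ell_{\bar u}\,Gu\,du.$$
The function $\ell_{\bar u}\,Gu$ does not vanish away from $0$, so the limit is nonzero for a suitable $\psi$. This contradicts Lemma 4.2(b). ∎

The smallest spectral angle thus decides when all Hölder mappings are diagonals. We now show that, in finite dimensions, the largest one decides how rough a diagonal can be. The next proof follows the usual scheme of a Liouville theorem and a rescaling, as in [11].

**LEMMA 4.3.** *Let $H=\mathbb R^n$ and $0<\alpha<\gamma(\phi_+)$. Then (4.2) holds for every $S\in\mathcal S(L)$.*

*Proof. Step 1.* We show that a smooth $W:\mathbb R^n\to\mathbb R^n$ satisfying, for all $z$ and $h$,
$$|W(z)|\le C(1+|z|)^\alpha,\qquad\langle DW(z)h,Lh\rangle\ge0\ge\langle DW(z)h,h\rangle\tag{4.7}$$
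is constant.

Let $Y$ be an $L$-invariant line, or an $L$-invariant plane belonging to a nonreal eigenvalue. We claim that $\langle DW\,h,h\rangle=0$ for $h\in Y$. For a line this follows from (4.7), because the eigenvalue is positive.

For a plane, choose a real-linear isomorphism $\iota:\mathbb C\to Y$ with $L\iota\zeta=\iota(\lambda\zeta)$ and $\phi=\arg\lambda\in(0,\phi_+]$. Fix $z$ and put $W_0(\zeta)=\iota^*W(z+\iota\zeta)$. For a small $c$ and all $R\ge1$, the mapping $cR^{-\alpha}W_0(R(x-y))$ belongs to $\mathcal S(e^{i\phi})$. Lemma 4.2(a) with $r=1/R$ gives
$$\int_{B_1}(-\operatorname{div}W_0)\le CR^{\alpha-\gamma(\phi)}\longrightarrow0\quad(R\to\infty).$$
The symmetric part of $DW_0$ is negative semidefinite, so it vanishes at $0$. This proves the claim.

Since $DW+DW^*\le0$, the claim gives $(DW+DW^*)h=0$ for $h\in Y$, that is, $\partial_hW=-\nabla\langle W,h\rangle$. Hence
$$\partial_h^2W=-\nabla\langle\partial_hW,h\rangle=0.$$
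Sublinear growth now forces $\partial_hW=0$, and so $\langle W,h\rangle$ is constant. Thus $W-W(0)$ is constant along $Y$ and takes values in $Y^\perp$. On $Y^\perp$ it satisfies (4.7) for the compression of $L$, whose eigenvalues are eigenvalues of $L$. Induction on $n$ finishes this step.

*Step 2.* We show that
$$|V(z_0+z)-V(z_0)|\le C|z|^\alpha,\qquad|z_0|,|z|\le2.\tag{4.8}$$
We have $|V|\le C$, and (4.1) gives $\langle DV\,h,Lh\rangle\ge0$ and $\langle DV\,h,h\rangle\le C|h|^2$. If no uniform constant works in (4.8), there are translates $V_j$ of such functions with
$$\Theta_j=\max_{0<|z|\le2}\frac{|V_j(z)-V_j(0)|}{|z|^\alpha}\to\infty.$$
The maximum is attained at some radius $r_j$, and $r_j\to0$. Put
$$W_j(z)=\frac{V_j(r_jz)-V_j(0)}{\Theta_jr_j^\alpha}.$$
Then $\max_{|z|=1}|W_j(z)|=1$, and on $B_{2/r_j}$
$$|W_j(z)|\le|z|^\alpha,\qquad\langle DW_jh,Lh\rangle\ge0,\qquad\langle DW_jh,h\rangle\le o(1)|h|^2.$$
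A subsequence converges weak* in $L^\infty_{\rm loc}$. Every mollification of the limit satisfies (4.7), so the limit is constant. It is bounded by $|z|^\alpha$, so it is zero.

The mappings $G_j=L^*W_j$ are monotone. For $|z|\le1$ and $|\nu|=1$ this gives
$$\langle G_j(z),\nu\rangle\le\int\langle G_j(w),w-z\rangle\,\xi(w-z-\nu)\,dw.$$
The test functions on the right form a compact subset of $L^1(B_3)$, so the right side tends to $0$ uniformly in $z$ and $\nu$. Hence $W_j\to0$ uniformly on $\overline B_1$, a contradiction.

*Step 3.* By (4.1),
$$\int\chi(u)\,m(u+z,u)\,du=\operatorname{div}\big((L^*-I)V\big)(z)+O(1).$$
The divergence theorem and (4.8) give (4.2). ∎

**THEOREM 4.2.** *Let $H=\mathbb R^n$, and let $\eta$ and $K$ be as in Theorem 4.1.*

(i) *If $0<\alpha<\gamma(\phi_+)$, then every $\eta$-representable $\Phi$ satisfies, for each compact $Z\subset\operatorname{int}K$,*
$$\int_Z|\Phi(u+h)-\Phi(u)|\,du=O(|h|^\alpha)\quad\text{as }h\to0.\tag{4.9}$$

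(ii) *If $\gamma(\phi_+)<\alpha\le1$ and $\varrho,\tau\ge0$, there is a continuous $\eta$-bimonotone mapping with constants $\varrho,\tau$ whose diagonal violates (4.9) on every closed ball $Z\subset\operatorname{int}K$. On no ball is this diagonal the sum of an $\eta$-monotone and a monotone mapping.*

*Proof.* (i) Cover $Z$ by finitely many balls whose closed elevenfold enlargements lie in $K$. On each of them rescale, normalize and mollify $S$. Lemmas 4.3 and 4.1, with $k=h$, give a bound that passes to the limit and yields (4.9).

(ii) Choose $\alpha'$ with $\gamma(\phi_+)<\alpha'<\alpha$. Let $H_1$ be the real spectral subspace of the eigenvalues with $|\arg\lambda|=\phi_+$. Let $\Pi:H\to H_1$ be the spectral projection, so that $\Pi L=L\Pi$. Fix $v_1\in H_1\setminus\{0\}$. Theorem 3.1, applied to $L|_{H_1}$, gives a continuous bimonotone $S_1$ on $H_1\times H_1$ with diagonal $w_{\alpha'}(\langle u,v_1\rangle)v_1$. Then
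$$S(x,y)=\Pi^*S_1(\Pi x,\Pi y)+\frac\varrho\omega\,x+\tau y$$
is $\eta$-bimonotone with constants $\varrho,\tau$. Its diagonal is
$$\Phi(u)=w_{\alpha'}(\langle u,v\rangle)\,v+\Big(\frac\varrho\omega+\tau\Big)u,\qquad v=\Pi^*v_1\ne0.$$

Take $\psi\in C_c^\infty(\operatorname{int}Z)$ with integral $1$. Lemma 2.3 gives
$$\int\psi\,\Phi\,e^{-i2^k\langle u,v\rangle}du=2^{-k\alpha'-1}v+O(2^{-k}).$$
Translation by $\pi2^{-k}v/|v|^2$ reverses the sign of the exponential. So (4.9) would make this integral $O(2^{-k\alpha})$, which is impossible.

Finally, a sum of an $\eta$-monotone and a monotone mapping has locally bounded variation, as noted in Special Case (B). It therefore satisfies (4.9) on smaller balls, even with exponent $1$. ∎

**REMARK 4.1.** Since $\cos\phi_\pm\ge\omega/\delta$, the constants of the kernel give
$$\gamma(\phi_-)\ge\gamma(\phi_+)\ge\frac{\sqrt{2\delta}-\sqrt{\delta-\omega}}{\sqrt{2\delta}+\sqrt{\delta-\omega}}>3-2\sqrt2.$$
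The first two inequalities are equalities in Special Case (C) with $\omega=\delta\cos\phi$. Letting $\phi\to\pi/2$ there shows that the constant $3-2\sqrt2$ cannot be increased.

**REMARK 4.2.** If $S$ is also Lipschitz with constant $k$ in its second argument, as in [9], then $\Phi+(k\delta/\omega)I$ is $\eta$-monotone, and the rough diagonals of Theorem 4.2(ii) do not occur. Even under that hypothesis, Theorem 3.1 shows that every Lipschitz mapping is a diagonal when $\sigma(L)$ contains no real point. For such kernels, any uniqueness theorem for (2.1) needs more than the qualitative hypotheses, for example a bound on $k$ in terms of the other constants.

**REMARK 4.3.** On a bounded set $K$ the hypotheses of [9] also admit nonlinear kernels, which are not treated here. Theorem 4.2 makes no assertion at $\alpha=\gamma(\phi_+)$.
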